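# Conditional Independence under Optimal Control Plans in Nonrecursive Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a process is run under a control plan that minimizes the variance of a response variable, the data satisfy independence relations that d-separation does not show. We determine these relations in linear structural equation models with independent disturbances, with or without cycles, for almost all parameter values. For one response and jointly optimal linear plans, we give a graphical criterion that is necessary and sufficient for a conditional independence to hold under all disturbance distributions. We assume that each treatment has a directed path to the response avoiding the variables whose coefficients are optimized. For one treatment whose coefficients on nondescendants are optimized, the same criterion, applied to a modified graph, gives exactly the vanishing partial correlations. Both criteria can be checked in polynomial time. With two responses, deciding a single marginal independence is as hard as testing whether a symbolic determinant is zero.

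## 1 INTRODUCTION

Path diagrams serve both to explain the dependences in observed data and to design control plans. These two uses are in conflict, since a good plan works by making causal influences cancel. Data from manufacturing, medicine and economic policy often come from processes that are already under control. It is therefore necessary to know what the diagram of such a process says about its data.

For linear models with free coefficients the answer is known. Spirtes (1995) and Koster (1996) showed that d-separation describes the conditional independencies even in the presence of cycles, and Richardson (1996) based a discovery algorithm on this fact. Such algorithms assume faithfulness, which means that no other independencies occur. The usual justification is that exact cancellation has measure zero (Spirtes et al., 2000).

On the other hand, Kuroki and Miyakawa (2003) and Kuroki et al. (2003) studied plans that reduce the variance of a response. Kuroki and Cai (2007) treated nonrecursive models, and remarked that an optimal plan leaves the response uncorrelated with the covariates it uses. Thus a controlled process can be unfaithful for almost all parameter values.

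Hoover (2001), Andersen (2013) and Kennaway (2015) raised this phenomenon as an objection to causal discovery, through arguments and examples. Blom and Mooij (2023) derived additional independencies for perfectly adapted dynamical systems. Drton et al. (2024) studied an acyclic Gaussian model with one added independence statement. They gave an algebraic sufficient condition for further statements to follow, and determined when the model splits into graphical ones. However, to our knowledge, no complete criterion has been given for the independencies that an optimal plan creates.

In this paper, we first give such a criterion for one response, under a graphical condition which ensures that the optimum is attained (Theorem 1). It allows cycles, several treatments and optimized feedback, and it is complete for the independencies that hold under all disturbance distributions. Normal disturbances can give further independencies. Next, we determine all of these for the problem of Kuroki and Cai (2007), in which there is one treatment and its feedback coefficients are given (Theorem 2). Finally, we show that a polynomial-time criterion for two responses would solve an open problem of complexity theory (Theorem 3). Throughout, plans are linear and each treatment has a disturbance of positive variance.

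## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

Let $G$ be a directed graph without self-loops, and consider

$$\boldsymbol V=A\boldsymbol V+\boldsymbol\epsilon. \tag{1}$$

The entry $\alpha_{ji}$ of $A$ is the path coefficient of $i\to j$, and is zero if this arrow is absent. The disturbances are independent, with mean zero and variances $\omega_j>0$. The model is stable if the spectral radius of $A$ is less than one. Some variables may be unobserved.

We regard every variable as a linear combination of disturbances. Let $[\xi]_j$ be the coefficient of $\epsilon_j$ in $\xi$, and let $\langle\xi,\zeta\rangle$ be the covariance. For a vertex set $S$, let $P_S$ be the orthogonal projection onto the span of $\boldsymbol V_S$, and let $Q_S=I-P_S$. The partial covariance is $\sigma_{ab\cdot S}=\langle Q_SV_a,V_b\rangle$. For fixed $A$, differentiation gives

$$\partial\langle Q_S\xi,\zeta\rangle/\partial\omega_j=[Q_S\xi]_j[Q_S\zeta]_j. \tag{2}$$

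Let $A^S$ be $A$ with the coefficients of the arrows leaving $S$ set to zero. Put $\tau^S=(I-A^S)^{-1}$, and call $\boldsymbol V^S=\tau^S\boldsymbol\epsilon$ the *cut system*. Then

$$\boldsymbol V=\boldsymbol V^S+\tau^S(A-A^S)\boldsymbol V, \tag{3}$$

and the last term is a linear function of $\boldsymbol V_S$. Hence $\boldsymbol V_S^S$ and $\boldsymbol V_S$ have the same span, and $Q_S\boldsymbol V=Q_S\boldsymbol V^S$. In particular, **$P_S$ and $Q_S\boldsymbol V$ do not depend on the arrows leaving $S$.** For $s\in S$, the disturbance $\epsilon_s$ occurs in the cut system only in $V_s^S$, with coefficient one.

We write $f\equiv0$ if a rational function of the parameters vanishes identically. Otherwise $f$ is nonzero almost everywhere.

### 2.2 CONDITIONAL INDEPENDENCE

A walk may repeat vertices. It is *d-connecting* given $C$ if every collider on it is in $C$ and no other vertex on it is in $C$. A *chain* from $a$ to $b$ through $C$ is a sequence $a=v_0,\dots,v_k=b$ whose interior members lie in $C$. The following three lemmas are elementary.

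**LEMMA 1**

Let $\Gamma$ be a symmetric matrix indexed by $\{a,b\}\cup C$. Then $\Gamma_{ab}-\Gamma_{aC}(\Gamma_{CC}+\Delta)^{-1}\Gamma_{Cb}$ vanishes identically in the diagonal matrix $\Delta$ if and only if no chain has $\Gamma_{v_{i-1}v_i}\ne0$ for all $i$.

**PROOF**

Expand in powers of $\Delta^{-1}$. Every term is a product along a chain. A shortest chain with nonzero product has no chords, so no other ordering of its vertices contributes to its monomial. □

**LEMMA 2**

Fix $A$ with $I-A$ and $I-A^C$ invertible, and fix the variances. For disjoint sets $U_1,U_2,C$, the following are equivalent.

(i) $\boldsymbol V_{U_1}$ and $\boldsymbol V_{U_2}$ are independent given $\boldsymbol V_C$ for all disturbance distributions with these variances.

(ii) $\sigma_{ab\cdot C}=0$ for all $a\in U_1$, $b\in U_2$ and all positive values of the variances.

(iii) There is no chain from $U_1$ to $U_2$ through $C$ whose consecutive members share a disturbance in $\boldsymbol V^C$.

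**PROOF**

Assume (iii), and let $C'$ be the members of $C$ reached from $U_1$ by such chains. Then $\boldsymbol V^C_{U_1\cup C'}$ and $\boldsymbol V^C_{U_2\cup(C\setminus C')}$ are functions of disjoint sets of disturbances. This and (3) give (i).

Assume (i), and take other variances $\omega'_j$, rescaled so that $\omega'_j<\omega_j$. Let $\epsilon_j$ have the distribution $(1-\delta)N(0,\omega_j')+\delta N(0,s_j)$, with $s_j$ chosen to give variance $\omega_j$. As $\delta\to0$, all marginal densities converge pointwise to those of the normal model with variances $\omega'$. The factorization expressing (i) passes to the limit, which gives (ii).

Assume (ii). Choose the variances outside $C$ so that any two variables sharing a disturbance in $\boldsymbol V^C$ are correlated. Lemma 1, with $\Delta=\mathrm{diag}(\omega_C)$, gives (iii). □

Conditions like (iii) also describe independence in factored sets (Garrabrant, 2021). The next lemma is the usual completeness of d-separation, stated for linear combinations.

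**LEMMA 3**

Let all coefficients and variances be free, and let $u=\sum u_iV_i$ and $z=\sum z_iV_i$ have fixed coefficients. Then $\langle Q_Cu,z\rangle\not\equiv0$ if and only if a d-connecting walk given $C$, possibly of length zero, joins some $i$ with $u_i\ne0$ to some $k$ with $z_k\neq0$.

**PROOF**

Drop the terms in $C$. In the cut system, a combination contains $\epsilon_j$ exactly when an uncut directed path leads from $j$ to one of its terms, because no other walk from $j$ has the monomial of that path. Apply Lemma 1 as above, and split d-connecting walks at their colliders. □

Giving $j$ a new parent $e$ with no other neighbours only splits $\epsilon_j$ in two, and $\langle\xi,V_e\rangle$ is then a nonzero multiple of $[\xi]_j$. We say that $\epsilon_j$ is d-connected to a vertex if $e$ is.

## 3 CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

A control plan replaces the equation of a treatment variable by a linear function of other variables plus an independent disturbance. Its constant term only sets the mean and is ignored. From now on, $G$ is the diagram after this replacement.

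Some arrows into the treatments are *tuned*: their coefficients are chosen jointly to minimize the variance of a response $Y$. Let $W$ be the set of their tails. Each $w\in W$ is the tail of one tuned arrow $w\to x(w)$, and it may be a descendant of $x(w)$. We assume:

**(A)** $Y\notin W$, and each $x(w)$ has a directed path to $Y$ containing no vertex of $W$.

The parameter $\theta$ consists of all untuned coefficients and all variances.

The residual $Q_WY$ does not depend on the tuned coefficients. Thus $\mathrm{var}(Y)\ge\mathrm{var}(Q_WY)$, with equality exactly when $Y=Q_WY$. Putting $\lambda_j=[Q_WY]_j$, the condition for equality is

$$\lambda_i=1\{i=Y\}+\sum_j\lambda_j\alpha_{ji}\qquad\text{for all }i. \tag{4}$$

For $i\notin W$ this holds automatically, since $Q_WY$ is $V_Y^W$ minus a combination of $\boldsymbol V_W^W$. For $i=w\in W$ it determines the tuned coefficient, provided that $\lambda_{x(w)}\neq0$. Call the resulting matrix $A(\theta)$. It is rational in $\theta$.

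To see that it is well defined, choose a tree directed toward $Y$ that contains every $x(w)$ and avoids $W$. Give its arrows coefficient one, and give all other untuned arrows coefficient zero. At this *base point*, $\lambda_{x(w)}=1$, the tuned coefficients vanish, and $A(\theta)$ is nonnegative and nilpotent.

Hence, for almost all $\theta$, the optimal plan exists and is unique, and all principal minors of $I-A(\theta)$ are nonzero. Near the base point the model is stable and all sums over walks converge absolutely. The results below therefore apply, in particular, to almost all $\theta$ whose optimal plan is stable.

If several treatments may use the same $w$, one coefficient already attains the bound. The others are then arbitrary and can be counted in $\theta$.

### 3.2 FORMULATION

Let $R$ be the set of vertices whose disturbances are d-connected to $Y$ given $W$. By Lemma 3, $j\in R$ exactly when $\lambda_j\not\equiv0$. We call the members of $W\setminus R$ *compensated*. Their disturbances have no effect on $Y$ under the optimal plan.

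Every parent of a member of $R$ lies in $R\cup W$, and the paths in (A) lie in $R$. Moreover, every $j\in R$ has a directed path to $Y$ inside $R$. Indeed, a d-connecting walk from $\epsilon_j$ descends through $R$ until it meets $Y$ or $W$, and from there (A) applies.

**DEFINITION (PLAN SEPARATION)**

For a compensated $w$, consider the directed paths from $w$ to $Y$ that stay in $R$ after leaving $w$. The *gate* $g(w)$ is the first vertex after $w$ common to all of them. Let $H(w)$ be the set of vertices reachable from $w$ inside $R\setminus\{g(w)\}$.

A directed walk from $w$ to $g(w)$ with interior in $H(w)$ is a *cancelled segment* given $C$ if $H(w)\cap C=\emptyset$.

The set $C$ *plan-separates* $U_1$ from $U_2$ if every d-connecting walk between them given $C$ contains a cancelled segment, traversed in either direction. □

No vertex common to all these paths lies in $H(w)$, since otherwise the gate could be bypassed. The main step is the following lemma.

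**LEMMA 4**

Assume (A), and let $j\notin C$. Under the optimal plan, $\tau^C_{vj}\equiv0$ if and only if every directed walk from $j$ to $v$, with no vertex in $C$ before its last, contains a cancelled segment.

**PROOF: SUFFICIENCY**

Work near the base point. Since $\lambda$ vanishes outside $R$, equation (4) gives

$$\lambda_R=\boldsymbol 1_Y'(I-A_{RR})^{-1},\qquad\sum_{k\in R}\lambda_k\alpha_{kw}=0\quad(w\in W\setminus R), \tag{5}$$

where $\boldsymbol 1_Y$ is the unit vector at $Y$. The last sum is the total weight of the directed walks from $w$ to $Y$ inside $R$. Splitting them at their first visit to $g(w)$ writes it as $s\lambda_{g(w)}$, where $s$ is the total weight of the walks from $w$ through $H(w)$ to $g(w)$. Hence $s\equiv0$.

Now $\tau^C_{vj}$ is the total weight of the walks in the statement. Cancelled segments cannot overlap, because each starts outside $R$ and then stays in $R$. Group together the walks that differ only within their first cancelled segment. Since $H(w)\cap C=\emptyset$, all walks from $w$ through $H(w)$ to $g(w)$ occur in such a group. The weight of the group therefore has the factor $s$.

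**PROOF: NECESSITY**

We first change parameters. Equation (5) expresses the tuned coefficients of the compensated variables through the remaining coefficients. We claim that the remaining coefficients fill an open set.

For $w\in W\cap R$, orthogonality of $Q_WY$ and $V_w^W$ gives

$$\omega_w=-\sum_{k\notin W}\omega_k\lambda_k\tau^W_{wk}/\lambda_w .$$

By (5), $\lambda$ is determined by the remaining coefficients. So the map that replaces these $\omega_w$ in $\theta$ by the corresponding tuned coefficients has a rational left inverse. It maps between spaces of equal dimension, and the claim follows.

Let $\mathcal A$ be the affine space of coefficient matrices on $G$ with

$$\sum_{k\in R}\alpha_{ki}=1\quad(i\in R\setminus\{Y\}),\qquad\sum_{k\in R}\alpha_{kw}=0\quad(w\in W\setminus R).$$

It contains the nilpotent matrix of a spanning tree of $R$ directed toward $Y$. At that matrix, all principal minors of $\tau^C$ equal one. A generic member of $\mathcal A$ satisfies (5) with $\lambda_R$ a nonzero constant vector. Hence $\tau^C_{vj}\equiv0$ under the optimal plan implies $\tau_{vj}^C\equiv0$ on $\mathcal A$. We work on $\mathcal A$ from now on.

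Write $\tau=\tau^C$, $t_k=\tau_{vk}$ and $N=\{k:t_k\equiv0\}$. Then $v\notin N$ and $C\setminus\{v\}\subseteq N$. For $i\notin C$,

$$t_i=1\{i=v\}+\sum_kt_k\alpha_{ki}.$$

The columns of a matrix in $\mathcal A$ vary independently. If column $i\notin C$ moves in an admissible direction $\delta$, the derivative of $t_l$ is

$$\tau_{il}\sum_kt_k\delta_k. \tag{6}$$

Call $i\notin C$ *flat* if $\sum_kt_k\delta_k\equiv0$ for every admissible $\delta$. The children of a flat vertex that lie outside $R$ are in $N$. Its children in $R$ have a common value of $t$, which is zero if $i=Y$. If a flat vertex $i\ne v$ lies in $R$, this common value is $t_i$.

Suppose that $j\in N$, and take a walk as in the statement. Let $w$ be its last vertex in $N$. Then $w\notin C$, and (6) with $i=l=w$ shows that $w$ is flat. The next vertex is not in $N$. So $w$ must be compensated, and its children in $R$ have a common value $\kappa\not\equiv0$.

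Let $K=\{u\in R:t_u\equiv\kappa\}$. Call $u\in K$ *inner* if $u\neq v$ and $u$ is flat. All children of an inner vertex lie in $K\cup N$, and those in $R$ lie in $K$. The vertex $Y$ is not inner.

If $u\in K$ is not inner, then $\tau_{uu}\equiv\tau_{uu'}$ for every $u'\in K$. For $u=v$ this is the definition of $K$. For $u\ne v$ we have $u\notin C$, and it follows by applying (6) to $t_u-t_{u'}\equiv0$. Two vertices of $K$ that are not inner would thus make a principal $2\times2$ minor of $\tau$ vanish identically, which is impossible.

Every path from $w$ to $Y$ inside $R$ starts in $K$ and stays there until it meets a vertex that is not inner. So there is exactly one such vertex, and it is common to all these paths. It is therefore not in $H(w)$, and all of $H(w)$ is inner.

Consequently $H(w)$ contains neither $v$ nor a member of $C$, and every arrow that leaves $R$ from $H(w)$ ends in $N$. After $w$, our walk never returns to $N$. It must therefore reach $g(w)$ through $H(w)$, and this part is a cancelled segment. □

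**THEOREM 1**

Assume (A), and let $U_1,U_2,C$ be disjoint. For almost all $\theta$, the following are equivalent under the optimal plan.

(i) $\boldsymbol V_{U_1}$ and $\boldsymbol V_{U_2}$ are independent given $\boldsymbol V_C$ for all disturbance distributions with the variances in $\theta$.

(ii) $C$ plan-separates $U_1$ from $U_2$.

If all members of $W$ are compensated, these are also equivalent to $\sigma_{ab\cdot C}=0$ for all $a\in U_1$ and $b\in U_2$.

**PROOF**

Split a d-connecting walk at its colliders. Each part consists of two directed walks from a common vertex outside $C$. Cancelled segments are directed, so each lies within one of these directed walks. By Lemma 4, a d-connecting walk without cancelled segments exists exactly when there is a chain as in Lemma 2(iii). This proves the equivalence.

If all members of $W$ are compensated, (5) shows that $A(\theta)$ does not depend on the variances. The last statement then follows from Lemma 2(ii). □

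We note two properties of the criterion. First, it takes polynomial time. Gates are found by deleting vertices one at a time. A search for a directed walk without cancelled segments only has to remember the current vertex and the vertex $w$ whose region $H(w)$ it is crossing. Second, two adjacent variables can be plan-separated only if they are a compensated variable and its gate.

### 3.3 PARTIAL CORRELATIONS

A variable in $W\cap R$ is uncorrelated with $Y$, although the two need not be independent. We now determine all such second-order relations for the problem of Kuroki and Cai (2007):

**(B)** There is one treatment $X$, it is an ancestor of $Y$, and $W$ consists of nondescendants of $X$.

The treatment may have further parents with given coefficients, including its descendants. When $Y$ is the only such parent, the optimal plan is equation (6) of that paper.

Let $T$ consist of $W$ and its ancestors, and fix distinct $a,b\notin C$. Giving $a$ and $b$ new childless children, and asking about those instead, does not affect whether $\sigma_{ab\cdot C}$ vanishes. So we assume $a,b\notin T$. Put $C_0=C\cap T$ and $S=W\cup C_0$.

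**DEFINITION (MODIFIED DIAGRAM)**

Delete the arrows leaving $S$ from the subgraph on $T$, and call the connected components *cells*. A cell is *open* if it contains a member of $W\setminus C$ or a child of one, and *closed* otherwise. Let $O$ be the union of the open cells contained in $R$.

1. Give every vertex of $S\cup O$ a tuned arrow into $X$; an existing arrow becomes tuned. Determine the cancelled segments in the resulting diagram $G^\dagger$.
2. Add a *link* $X\leftarrow e_j\to j$, with a new vertex $e_j$, for every $j\ne X$ of the following two kinds: a child outside $T$ of a vertex in $O\setminus S$; a vertex of $O$ that is in $C_0\setminus W$ or has a parent there. □

**THEOREM 2**

Assume (B). Under the optimal plan, $\sigma_{ab\cdot C}\equiv0$ if and only if, in the modified diagram, every d-connecting walk between $a$ and $b$ given $C$ contains a cancelled segment. □

For normal disturbances and almost all $\theta$, this gives all conditional independencies.

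The proof rests on a lemma about two projections in the model on $T$, where all parameters are free. It is related in spirit to the comparison of adjustment sets by Pearl and Paz (2014).

For a combination $z=\sum_{i\in T}z_iV_i$ and a cell $D$, let $z_D$ be the part of $z$ on $D\setminus S$. The cut system splits over the cells. So $Q_Sz=\sum_DQ_Sz_D$, and $Q_Sz_D$ involves only the disturbances and parameters of $D$.

Every vertex of $T$ is in $S$ or is an ancestor of $S$, so colliders within a cell do not block. By Lemma 3, if $z_D\neq0$, then $Q_Sz_D$ contains every disturbance of $D$ and is correlated with every variable in $D\setminus S$. The same statements hold for the *$W$-cells*, defined with $W$ in place of $S$. Every cell lies in a $W$-cell.

**LEMMA 5**

Let $u,v,y$ be fixed combinations of the variables in $T$, with $R\cap T=\{j:[Q_Wy]_j\not\equiv0\}$. Put $\xi=Q_{C_0}u$ and $y'=y-\sum_{D\text{ closed}}y_D$. Then $\langle\xi,v-P_Wy\rangle\equiv0$ if and only if the following hold.

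(a) $\langle\xi,v-y'\rangle\equiv0$.

(b) $u_i=0$ for all $i\in O\setminus S$.

(c) $[\xi]_j\equiv0$ for all $j\in O$ that are in $C_0\setminus W$ or have a parent there.

**PROOF: PROJECTION ON $S$**

We first show, for arbitrary $u,v,y$, that

$$\langle\xi,v-P_Sy\rangle\equiv0\iff\text{(a) holds and no open cell has both }u_D\ne0\text{ and }y_D\ne0. \tag{7}$$

For a closed cell, (3) shows that $P_Sy_D$ lies in the span of $\boldsymbol V_{C_0}$. Hence, with $z=v-y'$,

$$\langle\xi,v-P_Sy\rangle=\langle\xi,z\rangle+\sum_{D\text{ open}}\langle Q_Su_D,y_D\rangle. \tag{8}$$

It suffices to show that (8) cannot vanish identically if some open cell $D$ has $u_D\neq0$ and $y_D\ne0$. By (2), the term of this cell depends on every variance in $D$.

Suppose that $D$ contains some $w\in W\setminus C$. Set the arrows leaving $S$ to zero. Then $\langle\xi,z\rangle$ is affine in $\omega_w$. The term of $D$ is nonconstant and remains bounded as $\omega_w\to\infty$, and no other term involves $\omega_w$. So (8) is not identically zero.

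Otherwise $D\cap S\subseteq C$, and there is an arrow $w\to j$ with $w\in W\setminus C$ and $j\in D$. Keep this arrow and the arrows of the cell $D$, and set all others to zero. Only $\langle\xi,z\rangle$ now involves $\omega_w$. If (8) vanishes, (2) gives $[\xi]_w[Q_{C_0}z]_w\equiv0$.

Since $w$ is d-connected given $C_0$ to all of $D\setminus S$, the first factor is nonzero, and the second forces $z_D=0$. Now set $w\to j$ to zero as well. The term of $D$ is then the only one involving the variances in $D$, a contradiction. This proves (7).

Apply (7) with $v=0$ and with $y$ a new parent of a vertex $j$. If $D$ is the cell of $j$, we obtain

$$[P_S\xi]_j\equiv0\iff D\text{ is closed, or both }u_D=0\text{ and }[\xi]_j\equiv0. \tag{9}$$

**PROOF: FROM $S$ TO $W$**

Let $W\subseteq W'\subset S$, $c\in S\setminus W'$ and $W''=W'\cup\{c\}$. We claim that, for any fixed combinations $v$ and $z$,

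$$\langle\xi,v-P_{W'}z\rangle\equiv0\ \Longrightarrow\ \langle\xi,Q_{W'}V_c\rangle\,\langle z,Q_{W'}V_c\rangle\equiv0. \tag{10}$$

Put $d_c=\epsilon_c/\omega_c-\sum_{k\in T}\alpha_{kc}\epsilon_k/\omega_k$, so that $\langle d_c,V_i\rangle=1\{i=c\}$ for $i\in T$. Then $n=P_{W''}d_c$ is a nonzero multiple of $Q_{W'}V_c$, and

$$\langle\xi,v-P_{W'}z\rangle=\langle\xi,v-z\rangle+\langle\xi,Q_{W''}z\rangle+\frac{\langle\xi,n\rangle\langle z,n\rangle}{\langle n,n\rangle}. \tag{11}$$

Take a shortest directed path from $c$ to $W'$, and vary only the coefficient $\alpha$ of its first arrow. Since $c$ belongs to both $C_0$ and $W''$, the first two terms on the right are constant.

Also $n=n_0-\alpha n_1$, where $n_0$ and $n_1$ do not depend on $\alpha$. They are linearly independent when the path is the only part of the graph with nonzero coefficients, and hence generically. So $\langle n,n\rangle$ is a quadratic in $\alpha$ without real roots.

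Both $\langle\xi,n\rangle$ and $\langle z,n\rangle=z_c-\langle Q_{W''}z,d_c\rangle$ are real affine functions of $\alpha$. Their product can be a constant multiple of that quadratic only if it is zero. This proves (10). By (11), the hypothesis of (10) then also holds with $W''$ in place of $W'$.

Now suppose that $\langle\xi,v-P_Wy\rangle\equiv0$, and let $c\in(C_0\setminus W)\cap R$. The set $R\cap T$ is the union of the $W$-cells on which $y$ has a term outside $W$. So $\langle y,Q_WV_c\rangle\not\equiv0$, and (10) gives $\langle\xi,V_c-P_WV_c\rangle\equiv0$.

Apply the claim to this identity, adding the other members of $C_0\setminus W$ one at a time. We obtain $\langle\xi,Q_{S\setminus\{c\}}V_c\rangle\equiv0$, that is, $\langle P_S\xi,d_c\rangle\equiv0$. As $P_S\xi$ does not depend on the coefficients $\alpha_{kc}$,

$$[P_S\xi]_j\equiv0\ \text{ whenever }j\in T\text{ is a member, or a child of a member, of }(C_0\setminus W)\cap R. \tag{12}$$

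Conversely, the $P_Sd_s$ with $s\in S$ form the basis dual to $\boldsymbol V_S$. Hence

$$P_Sy-P_Wy=\sum_{c\in C_0\setminus W}\langle Q_Wy,V_c\rangle\,P_Sd_c,$$

and the terms with $c\notin R$ vanish. So (12) implies $\langle\xi,P_Sy-P_Wy\rangle\equiv0$. Therefore $\langle\xi,v-P_Wy\rangle\equiv0$ exactly when (12) and the conditions in (7) hold.

Finally, a cell lies in $R$ exactly when $y_D\ne0$ or it contains a vertex $j$ as in (12). Indeed, a $W$-cell either is a single cell, or is split into cells by deleting arrows that leave $C_0\setminus W$. Combining (7), (9) and (12) gives (a), (b) and (c). □

**PROOF OF THEOREM 2**

With the tuned coefficients $b_w$ still undetermined, write

$$Y=[Y]_X\Big(y+\sum_wb_wV_w\Big)+(\text{disturbances outside }T),$$

where $y=\sum_{i\in T}y_iV_i$. The $y_i$ depend only on untuned arrows with heads outside $T$. The optimal plan is $\sum b_wV_w=-P_Wy$, so $R\cap T$ is as in Lemma 5. Moreover, $y'$ is the part of $y$ on $S\cup O$.

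Put $C_1=C\setminus T$. For $v\in\{a,b\}\cup C_1$, we can write

$$V_v^{C_1}=\bar v-t_vP_Wy+(\text{disturbances outside }T),$$

where $t_v=\tau^C_{vX}$ and $\bar v$ is a combination of the variables in $T$. Its coefficients again depend only on untuned arrows with heads outside $T$.

The variances outside $T$ do not affect the plan. By Lemma 1, $\sigma_{ab\cdot C}\not\equiv0$ exactly when some chain through $C_1$ has

$$\Gamma_{uv}=\langle Q_{C_0}V_u^{C_1},V_v^{C_1}\rangle\not\equiv0$$

for all consecutive members $u,v$. Correspondingly, split d-connecting walks into *pieces* at their colliders in $C_1$. It remains to show that $\Gamma_{uv}\not\equiv0$ exactly when $u$ and $v$ are joined by a piece without cancelled segments.

If $V_u^{C_1}$ and $V_v^{C_1}$ share a disturbance outside $T$, both statements hold. Otherwise we may assume $t_u\equiv0$, and then

$$\Gamma_{uv}=\langle Q_{C_0}\bar u,\ \bar v-t_vP_Wy\rangle.$$

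*Pieces without links.* In $G^\dagger$, the vertices of $T$ whose disturbances affect $Y$ all lie in closed cells. A vertex of $(S\cup O)\setminus C$ is neither in a closed cell nor a parent of one. It is therefore compensated, and its cancelled segments leave $T$ at once. They are unchanged if all arrows inside $T$ are deleted, in which case the optimal plan is $-y'$.

Apply Lemma 4 to this smaller diagram. For $i\in T\setminus C$, it shows that $V_i$ has a nonzero coefficient in $\bar v-t_vy'$ exactly when some directed walk from $i$ to $v$ leaves $T$ at once, avoids $C$ before its end, and has no cancelled segment. The same holds for $u$.

A piece without links consists of two such walks joined by a d-connecting walk inside $T$. By Lemma 3, one exists without cancelled segments exactly when $\langle Q_{C_0}\bar u,\bar v-t_vy'\rangle\not\equiv0$.

*Pieces with a link.* Such a piece must descend from $X$ to one of its ends. If $t_v\equiv0$, there is none, and we are done. Otherwise it runs from $u$ to some $j$, crosses the link, and descends from $X$ to $v$.

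This piece has no cancelled segment. The descent from $X$ avoids $T$. A cancelled segment on the side of $u$ would give a directed path from $X$ through its gate to $u$, avoiding $C$ before its end, contrary to $t_u\equiv0$.

A piece with a link of the first kind exists exactly when $\bar u$ has a term in $O\setminus S$. By Lemma 3, a piece with a link of the second kind at $j$ exists exactly when $[Q_{C_0}\bar u]_j\not\equiv0$.

Thus an uncancelled piece exists exactly when one of (a), (b) and (c) fails for $\bar u$, $\bar v$ and $t_vy$. Fixing the coefficients of the arrows with heads outside $T$ at generic values, Lemma 5 completes the proof. □

### 3.4 TWO RESPONSE VARIABLES

It is not known whether the vanishing of a symbolic determinant can be tested in deterministic polynomial time. Such a test would imply new circuit lower bounds (Kabanets and Impagliazzo, 2004). The next theorem shows that a polynomial-time criterion for two responses would provide one. The proof is a von Staudt construction, a device that Boege (2022) also used for Gaussian independence.

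**THEOREM 3**

Given a square matrix whose entries are indeterminates, $0$ or $\pm1$, one can construct in polynomial time an acyclic diagram with tuned arrows and vertices $Y_1,Y_2,p^*,Z$ with the following property. For almost all $\theta$, a unique plan minimizes $\mathrm{var}(Y_1)+\mathrm{var}(Y_2)$. Under this plan, $V_{p^*}$ and $Z$ are independent if the determinant is the zero polynomial, and correlated otherwise.

**PROOF: THE POINTS**

The determinant has an algebraic branching program that can be constructed in polynomial time (Mahajan and Vinay, 1997). So it is obtained from $1$ by polynomially many additions, negations and multiplications by an indeterminate.

Take generic numbers $s_0,s_1,\dots$ and $z_0$. Start with the points $(s_k,0)$ and $(s_0,z_0)$ in the plane. A *step* takes two points with different abscissae and constructs the point of their line with a prescribed abscissa $s_k$. Represent a value $f$ by $(s_0,z_0f)$. The three operations are carried out as follows.

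- *Addition.* Let $\ell$ be the line through $(s_0,z)$ and $(s_1,0)$, and let $\ell'$ be the line through $(s_0,z')$ and $(s_2,0)$. The line through $(s_2,\ell(s_2))$ and $(s_1,\ell'(s_1))$ is $\ell+\ell'$. Evaluate it at $s_0$.
- *Negation.* Project $(s_0,z)$ from $(s_1,0)$ to abscissa $s_2$, then from $(s_0,0)$ to $s_1$, and then from $(s_2,0)$ to $s_0$. The three ratios multiply to $-1$.
- *Multiplication.* Project from $(s_1,0)$ to $s_2$, and then from $(s_k,0)$ to $s_0$, where $k\geq3$. This multiplies the height by
$$\frac{(s_2-s_1)(s_0-s_k)}{(s_0-s_1)(s_2-s_k)}.$$
These factors are algebraically independent and serve as the indeterminates.

The last point $p^*$ therefore has height identically zero exactly when the determinant is the zero polynomial.

**PROOF: THE DIAGRAM**

Represent $(s_k,0)$ by a vertex $q_k$ with arrows to $Y_1$ and $Y_2$. Represent $(s_0,z_0)$ by a vertex with arrows to $q_0$ and $Z$. For a step that constructs $p$ from $p_1$ and $p_2$ at abscissa $s_k$, add new vertices $p,h_p,X_{p1},X_{p2}$ and the arrows

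$$p\leftarrow h_p\to q_k,\qquad p\to X_{p1}\to p_1,\qquad p\to X_{p2}\to p_2.$$

The arrows leaving $p$ are tuned, and $W$ is the set of constructed points.

As in Section 3.1, $\mathrm{var}(Y_r)\ge\mathrm{var}(Q_WY_r)$, with equality exactly when $\lambda^r_j=[Q_WY_r]_j$ satisfies (4) for $Y_r$. The variables $V_p^W$ involve disjoint sets of disturbances, and $V_p^W$ shares only $\epsilon_{h_p}$ with $V_{Y_r}^W$. Hence $(\lambda_p^1,\lambda_p^2)$ is a nonzero multiple of $(\alpha_{Y_1q_k},\alpha_{Y_2q_k})$.

Put $s_k=\alpha_{Y_2q_k}/\alpha_{Y_1q_k}$. Since $p_1$ and $p_2$ have different abscissae, the two equations (4) at $p$ determine its two tuned coefficients. The resulting plan is the only one that attains both bounds.

Under this plan, assign to each point vertex $p$ the coordinates

$$\big([Y_2]_p/[Y_1]_p,\ [Z]_p/[Y_1]_p\big).$$

The initial vertices receive the initial points. The triple $([Y_1]_p,[Y_2]_p,[Z]_p)$ of a constructed vertex is a linear combination of the triples of $p_1$ and $p_2$, and its abscissa is $s_k$. So every vertex receives its intended point.

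The only parent of $p^*$ is $h_{p^*}$, which affects $Z$ only through $p^*$. Thus $\langle V_{p^*},Z\rangle=[Z]_{p^*}\mathrm{var}(V_{p^*})$. If $[Z]_{p^*}=0$, the two variables share no disturbance and are independent. □

## 4 EXAMPLE

Let $w$ be a student's preparation, $X$ the amount of tutoring, $M$ the skill acquired and $Y$ the final performance. Consider the diagram

$$w\to X\to M\to Y,\qquad w\to M,\qquad Y\to X,$$

in which $w\to X$ is tuned and the feedback coefficient is given. Here $R=\{X,M,Y\}$, and $w$ is compensated, with $g(w)=M$ and $H(w)=\{X\}$. By Theorem 1, $w$ is independent of $(M,Y)$, although it is a direct cause of $M$. Conditioning on $X$ destroys the cancellation, and $w$ and $M$ become dependent.

Next, remove the feedback arrow. The plan separations are then exactly the d-separations of

$$w\to X\leftarrow M\to Y.$$

For normal disturbances and almost all $\theta$, the data are faithful to this wrong diagram. A discovery method that assumes faithfulness will conclude that tutoring has no effect on skill or performance. The error does not disappear as the sample grows.

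Finally, add a variable $z$ with $z\to w$ and $z\to M$ that the plan does not use. Now $w\in R$, so plan separation reduces to d-separation. In particular, $w$ and $M$ are dependent for some disturbance distributions.

Theorem 2 gives the partial correlations. When $z,w\notin C$, the set $\{z,w\}$ is an open cell, and in $G^\dagger$ both vertices are compensated with gate $M$. Hence $\sigma_{wM}\equiv0$ and $\sigma_{wM\cdot Y}\equiv0$. When $z\in C$, the link $X\leftarrow e_w\to w$ appears, and $\sigma_{wM\cdot z}\not\equiv0$.

## 5 DISCUSSION

This paper characterized the independence relations of a linear process under an optimal control plan. With one response, the failure of faithfulness has an exact graphical form: certain directed segments cancel, and conditioning inside their region removes the cancellation. The criteria therefore give the testable independence implications of the hypothesis that a process is optimally controlled. With two responses, the same question contains symbolic determinant identity testing.

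Some cases are not covered. For normal disturbances, we have no complete criterion when some member of $W$ is not compensated and, in addition, feedback coefficients or several treatments are tuned. Theorem 1 remains sufficient there. We also did not treat nonlinear plans, treatments without disturbances, or plans for which the stable condition is a binding constraint.
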